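# A Short Proof of the Kernel Approximation Bound for Kernelized LSH, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized Locality-Sensitive Hashing (KLSH) builds each hash function from $t$ points chosen out of a random sample of the data. Xia, Wu, Hoi and Jin (2012) stated a bound on the mean squared error with which its real-valued projections reproduce a positive semidefinite kernel satisfying $\kappa(\mathbf x,\mathbf x)\le1$. Their argument imports a Nyström approximation theorem and a concentration theorem. We give a short, self-contained proof that applies one elementary inequality twice. The statement needs a correction: if the chosen points all have weight one, it is false for every $t\ge2$. We prove it with the original constants when the points carry independent random signs, which gives the second moment that the original argument assumes. For weights equal to one, we prove the same bound after subtracting an explicit bias, which vanishes when $t=1$.

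**Categories and Subject Descriptors**

H.3.3 [Information Storage and Retrieval]: Retrieval models; G.3 [Probability and Statistics]: Probabilistic algorithms

**General Terms**

Algorithms, Theory

**Keywords**

Locality-sensitive hashing, Kernel approximation, Nyström method, Martingales

## 1. INTRODUCTION

Large image collections are often searched by comparing short random codes. Locality-Sensitive Hashing (LSH) [6] produces such codes from explicit feature vectors, and Kernelized LSH (KLSH) [11] produces them from kernel evaluations alone. KLSH samples $p$ data points and then forms $b$ projections, each specified by a random vector $\mathbf e\in\mathbb R^p$ supported on $t$ of the sampled points.

The main theorem of Xia et al. [16, Theorem 2] says that inner products of these projections approximate the kernel in mean square. Their argument, the only earlier one we know for this bound, treats the two random choices with different tools. The sample is handled by the Nyström theorem of Drineas and Mahoney [4], and the vectors $\mathbf e$ by a concentration inequality from [14].

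That argument also relies on the identity $\mathrm E[\mathbf e\mathbf e^\top]=\frac tpI$. The algorithm in [16] specifies only the support of $\mathbf e$. In [11] the nonzero entries are ones, and then the identity fails for $t\ge2$. We show that under this reading the theorem is false, so it cannot be proved without a correction. The identity does hold when the nonzero entries are independent random signs.

With random signs, we prove the theorem with its hypotheses, constants and success probability otherwise unchanged. The proof rests on two observations:

- Revealing the signs one at a time writes the projection error as a martingale with small steps.
- Projecting away from the sampled points turns a second martingale into a multiple of the Nyström error.

One tail inequality, proved below in a few lines, bounds both. No low-rank approximation, eigenvalue perturbation or external theorem is needed. For the original 0/1 vectors we obtain the same bound once the bias is subtracted.

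Section 2 discusses earlier work. Section 3 contains the complete proof for signed vectors. Section 4 gives the counterexample and the corrected bound for 0/1 vectors, and Section 5 concludes.

## 2. RELATED WORK

Earlier work falls into two groups: general tools for random matrix approximation, and analyses of kernel hashing.

In the first group, Drineas and Mahoney [4] bound the error of a rank-$k$ Nyström approximation using approximate matrix multiplication and perturbation theory. Kumar et al. [12] treat uniform sampling without replacement, and recent work [2] obtains spectral guarantees through ridge leverage scores. We borrow two ideas from this literature. One is that the Nyström approximation is an orthogonal projection in feature space (see, e.g., Gittens [5]). The other is to compare the full and sampled second-moment matrices, as Drineas et al. [3] and Jin et al. [8] do. Our Lemma 2 is a direct Frobenius-norm form of that comparison, and we do not claim its rate as new.

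Our probabilistic tools are also classical. Lemma 1 is the dimension-free Azuma inequality [9, 13], and the use of $\cosh$ in its proof follows Pinelis [13]. Sparse sign vectors are standard in dimension reduction [1, 10], and so is the expansion of a quadratic form in random signs as a martingale. Section 4.3 uses the random-exchange symmetrization of Vapnik and Chervonenkis [15].

The second group is closer to our subject. Jiang et al. [7] interpret KLSH as LSH applied after kernel PCA and derive retrieval bounds assuming Gaussian projections. They also object that the analysis in [16] overlooks the centering of the kernel matrix in [11]. Zhao et al. [17] compute the expected inner product of rounded Nyström features under spherical projections. Neither paper proves the bound considered here.

We keep the uncentered setting of [16] and its division of the error into two parts, but bound each part differently. In particular, [16] passes through an estimate of order $\sqrt{t\ln(2/\delta)/b}$ for $|\frac1b\sum_l\mathbf e^l(\mathbf e^l)^\top-\frac tpI|_F$. That estimate fails for large $t$, with or without signs, since for $b=1$ the norm equals $t\sqrt{1-1/p}$. Our proof does not use it.

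| Symbol | Meaning |
|---|---|
| $n,\ p$ | sizes of the data set and of the sample |
| $b,\ t$ | number of projections, and support size of each |
| $K_a,\ K_b,\ K$ | data–data, data–sample and sample–sample kernel matrices |
| $\lambda_1\ge\dots\ge\lambda_n$ | eigenvalues of $K_a$ |
| $\mathbf 1,\ J$ | all-ones vector and matrix |
| $L$ | $\ln(2/\delta)$, where $\delta\in(0,1)$ |

**Table 1: Notation**

## 3. ANALYSIS OF KERNELIZED LSH

We recall the algorithm and fix notation before bounding the two errors. Throughout, $\kappa$ is a positive semidefinite kernel, $1\le t\le p\le n$, and inverses of singular matrices are pseudoinverses. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius norm.

---

**Algorithm 1** KLSH with signed vectors

INPUT: points $\mathbf x_1,\dots,\mathbf x_n$, a kernel $\kappa$, integers $p,t,b$

1. Draw $S=(s_1,\dots,s_p)$ uniformly without replacement from $\{1,\dots,n\}$.
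2. Set $K=[\kappa(\mathbf x_{s_i},\mathbf x_{s_j})]_{p\times p}$ and $K_b=[\kappa(\mathbf x_i,\mathbf x_{s_j})]_{n\times p}$.
3. Independently for $l=1,\dots,b$, choose a uniform $t$-subset of $\{1,\dots,p\}$. Let $\mathbf e^l\in\mathbb R^p$ have independent fair signs on this subset and zeros elsewhere.

OUTPUT: $\mathbf h_i=\big((K_bK^{-1/2}\mathbf e^l)_i\big)_{l=1}^b$ for $i=1,\dots,n$. The hash key of $\mathbf x_i$ is $\operatorname{sign}(\mathbf h_i)$.

---

Let $K_a=[\kappa(\mathbf x_i,\mathbf x_j)]_{n\times n}$, and let $Y=K_bK^{-1/2}$ have columns $\mathbf y_1,\dots,\mathbf y_p$. The estimate of $K_a$ is

$$\widehat K=\Big[\frac p{tb}\mathbf h_i^\top\mathbf h_j\Big]_{n\times n}=\frac p{tb}\sum_{l=1}^b(Y\mathbf e^l)(Y\mathbf e^l)^\top .$$

Factor $K_a=\Phi^\top\Phi$, where $\Phi$ has columns $\phi_1,\dots,\phi_n$, and let $\Phi_S$ consist of the sampled columns. Then $K=\Phi_S^\top\Phi_S$ and $K_b=\Phi^\top\Phi_S$. The matrix $Q=I-\Phi_SK^{-1}\Phi_S^\top$ is the orthogonal projection onto the complement of the span of the sampled columns. If $\kappa(\mathbf x,\mathbf x)\le1$, we therefore have

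$$K_a-YY^\top=\Phi^\top Q\Phi,\qquad \sum_{a=1}^p|\mathbf y_a|^2=\operatorname{tr}(YY^\top)\le\operatorname{tr}K_a\le n. \tag{1}$$

The following known inequality is our only tool. We apply it to matrices with the Frobenius norm.

**LEMMA 1.** *Let $M=D_1+\dots+D_N$ be a sum of martingale differences in a Euclidean space. Suppose that $|D_r|\le c_r$, where $c_r$ is determined before step $r$, and that always $\sum_rc_r^2\le v$ for a constant $v>0$. Then*

$$\mathrm E\cosh(\theta|M|)\le e^{\theta^2v/2}\quad\text{for all }\theta>0. \tag{2}$$

*Any random vector satisfying (2) has $|M|^2\le2vL$ with probability at least $1-\delta$.*

PROOF. Fix a vector $x$, and let $D$ have mean zero with $|D|\le c$. Then $|x+D|^2\le|x|^2+c^2+2\langle x,D\rangle$. The right side lies in the interval $[(|x|-c)^2,(|x|+c)^2]$, and its mean is the midpoint. The function $s\mapsto\cosh(\theta\sqrt s)$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. Bounding it by its chord on this interval gives

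$$\mathrm E\cosh(\theta|x+D|)\le\frac{\cosh\theta(|x|-c)+\cosh\theta(|x|+c)}2=\cosh(\theta|x|)\cosh(\theta c).$$

Since $\cosh(\theta c)\le e^{\theta^2c^2/2}$, the process $\cosh(\theta|D_1+\dots+D_r|)\,e^{-\theta^2(c_1^2+\dots+c_r^2)/2}$ is a supermartingale starting at $1$. This proves (2). Markov's inequality then gives $\Pr(|M|\ge\rho)\le2e^{\theta^2v/2-\theta\rho}$. Take $\rho=\sqrt{2vL}$ and $\theta=\rho/v$. $\square$

We begin with the error due to the vectors $\mathbf e^l$.

**THEOREM 1.** *Suppose $\kappa(\mathbf x,\mathbf x)\le1$ for all $\mathbf x$, and use the signed vectors of Algorithm 1. For every fixed $S$, with probability at least $1-\delta$,*

$$\frac1{n^2}\big|\widehat K-YY^\top\big|_F^2\le\frac{4p^2L}{bt}.$$

PROOF. Consider one vector $\mathbf e$, with support $T$ and signs $\sigma_1,\dots,\sigma_t$. Let $\mathbf z_1,\dots,\mathbf z_t$ be the columns of $Y$ indexed by $T$. Put $\mathbf g_r=\sum_{j\le r}\sigma_j\mathbf z_j$, so that $\mathbf g_t=Y\mathbf e$. Expanding the product,

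$$\mathbf g_t\mathbf g_t^\top-\frac tpYY^\top=\sum_{a=1}^p\Big(1_{\{a\in T\}}-\frac tp\Big)\mathbf y_a\mathbf y_a^\top+\sum_{r=1}^t\sigma_r\big(\mathbf z_r\mathbf g_{r-1}^\top+\mathbf g_{r-1}\mathbf z_r^\top\big).$$

Reveal $T$ first and then the signs in order. The first sum, taken as a single step, has mean zero and norm at most $n$ by (1). The $r$-th term of the second sum has conditional mean zero and norm at most $2|\mathbf z_r||\mathbf g_{r-1}|$, a quantity known before $\sigma_r$ is revealed.

By Cauchy–Schwarz, $|\mathbf g_{r-1}|^2\le(t-1)\sum_{j<r}|\mathbf z_j|^2$. By (1), the squares of these $t+1$ bounds thus add up to at most

$$n^2+4(t-1)\sum_{1\le j<r\le t}|\mathbf z_j|^2|\mathbf z_r|^2\le n^2+2(t-1)n^2\le2tn^2 .$$

Doing this for $\mathbf e^1,\dots,\mathbf e^b$ in turn gives a martingale with sum $\frac{tb}p(\widehat K-YY^\top)$. Apply Lemma 1 with $v=2btn^2$. $\square$

The same lemma controls the error due to the sample.

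**LEMMA 2.** *Suppose $\kappa(\mathbf x,\mathbf x)\le1$ for all $\mathbf x$. Then always $|K_a-YY^\top|_F\le|K_a|_F$, and with probability at least $1-\delta$,*

$$\frac1{n^2}\big|K_a-YY^\top\big|_F^2\le\frac{4L}p .$$

PROOF. Let $Z_i=\phi_i\phi_i^\top$ and $W=Q\Phi\Phi^\top Q=\sum_iQZ_iQ$. Since $|A^\top A|_F=|AA^\top|_F$ for every matrix $A$, (1) gives

$$|K_a-YY^\top|_F=|W|_F\le|\Phi\Phi^\top|_F=|K_a|_F .$$

Let $\bar Z_r$ be the average of $Z_i$ over the $n-r+1$ indices available at draw $r$. The matrices $D_r=Z_{s_r}-\bar Z_r$ are martingale differences. Both terms are positive semidefinite with norm at most $1$, so their inner product is nonnegative and $|D_r|_F^2\le2$.

For every outcome, $QZ_iQ=0$ at all sampled indices, which include $s_r$ and every index missing from $\bar Z_r$. Hence $QD_rQ=-W/(n-r+1)$. Summing over $r$ gives

$$\frac pn|W|_F\le\Big|Q\Big(\sum_{r=1}^pD_r\Big)Q\Big|_F\le\Big|\sum_{r=1}^pD_r\Big|_F .$$

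Apply Lemma 1 with $v=2p$. $\square$

Combining the two estimates gives the bound of [16].

**THEOREM 2.** *Suppose $\kappa(\mathbf x,\mathbf x)\le1$ for all $\mathbf x$, and use the signed vectors of Algorithm 1. Put $\eta=1+\sqrt{8\ln(1/\delta)}$. Let an integer $k\ge0$ and $\epsilon\in(0,1)$ satisfy $k/\epsilon^4\le p/(64\eta^2)$. With probability at least $1-2\delta$,*

$$\frac1{n^2}\sum_{i,j=1}^n\Big(\kappa(\mathbf x_i,\mathbf x_j)-\frac p{tb}\mathbf h_i^\top\mathbf h_j\Big)^2\le\frac3n\sum_{i=1}^{n-k}\lambda_{k+i}^2+3\epsilon+\frac{6p^2\ln(2/\delta)}{bt}. \tag{3}$$

PROOF. Let $\alpha=|K_a-YY^\top|_F/n$ and $\beta=|\widehat K-YY^\top|_F/n$. The left side of (3) is at most $(\alpha+\beta)^2\le3\alpha^2+\frac32\beta^2$. With probability at least $1-2\delta$, the conclusions of Theorem 1 and Lemma 2 both hold. Then $\frac32\beta^2$ is at most the last term of (3).

If $k\ge1$, then $p\ge64\eta^2/\epsilon^4\ge64L/\epsilon$, so $3\alpha^2\le12L/p\le3\epsilon$. If $k=0$, then $3\alpha^2\le3|K_a|_F^2/n^2\le\frac3n\sum_i\lambda_i^2$. $\square$

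The proof gives more than (3). With no condition involving $k$ or $\epsilon$, the left side is at most

$$\frac{12L}p+\frac{6p^2L}{bt}$$

with probability at least $1-2\delta$. Thus the guarantee needs no decay of the eigenvalues, and for $k\ge1$ the first term of (3) can be deleted.

## 4. KLSH WITH UNSIGNED VECTORS

### 4.1 Overview

This section explains why a correction is needed, and is not used in the proof above. Call $\mathbf e^l$ *unsigned* if it is the 0/1 indicator of the subset chosen in Algorithm 1. For $t=1$ the signs cancel in $\widehat K$, so Theorem 2 applies unchanged. In general, for $p\ge2$,

$$\mathrm E[\mathbf e\mathbf e^\top]=\frac tpI+\frac{t(t-1)}{p(p-1)}(J-I),$$

and therefore

$$\mathrm E[\widehat K\mid S]=YY^\top+B,\qquad B=\frac{t-1}{p-1}\,Y(J-I)Y^\top. \tag{4}$$

The bias $B$ does not shrink as $b$ grows. We show that it can violate (3), and that removing it restores (3).

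### 4.2 A Counterexample

**PROPOSITION 1.** *For every $t\ge2$ there is an instance, with $\delta=1/4$ and $K$ invertible, that meets the conditions of Theorem 2 on $\kappa$, $k$ and $\epsilon$, but in which (3) fails with probability one for unsigned vectors.*

PROOF. Take $k=1$ and $\epsilon=0.1$, and let $n=p\ge t$ be large enough that $k/\epsilon^4\le p/(64\eta^2)$. Let $K_a=0.9J+0.1I$, which is the Gram matrix of an RBF kernel on equidistant points. Its eigenvector $\mathbf 1$ has eigenvalue $\lambda_1\ge0.9p$, and its other eigenvalues equal $0.1$.

Every point is sampled, so $Y=K_a^{1/2}$ up to the order of the columns. Thus $\mathbf 1^\top Y\mathbf e^l=t\sqrt{\lambda_1}$ for each $l$. The mean entry of $\widehat K$ is then $t\lambda_1/p$, while that of $K_a$ is $\lambda_1/p$. By Cauchy–Schwarz, the left side of (3) is at least $0.81(t-1)^2$. The right side is at most $0.33+6p^2\ln 8/(bt)$, which is smaller for large $b$. $\square$

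Merely assuming $\mathrm E[\mathbf e\mathbf e^\top]=\frac tpI$ would not repair the statement either. In the same example, let $t=p$ be a large power of two, $b=1$ and $\delta=1/(3p)$. The condition on $k$ and $\epsilon$ still holds, since $\eta^2=O(\ln p)$. Let $\mathbf e$ be a uniformly random row of the Sylvester–Hadamard matrix, so that $\mathrm E[\mathbf e\mathbf e^\top]=I$. With probability $1/p>2\delta$ we have $\mathbf e=\mathbf 1$. The left side of (3) is then at least $0.81(p-1)^2$, while the right side is at most $0.33+6p\ln(6p)$.

### 4.3 The Bound after Removing the Bias

**THEOREM 3.** *Suppose $\kappa(\mathbf x,\mathbf x)\le1$ for all $\mathbf x$, let $p\ge2$, and use unsigned vectors. Let $k$ and $\epsilon$ be as in Theorem 2, and $B$ as in (4). With probability at least $1-2\delta$, the error $|K_a-(\widehat K-B)|_F^2/n^2$ is at most the right side of (3).*

PROOF. Fix $S$ and let $M=\frac{tb}p(\widehat K-B-YY^\top)$, which has mean zero by (4). It suffices to prove (2) with $v=2btn^2$. The bound of Theorem 1 then holds for $\widehat K-B$, and the proof of Theorem 2 applies unchanged. By Jensen's inequality, it is enough to prove (2) for $M-M'$, where $M'$ is an independent copy of $M$.

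Consider one support $T$ and its independent copy $T'$, and put $\mathbf g=\sum_{a\in T}\mathbf y_a$ and $\mathbf g'=\sum_{a\in T'}\mathbf y_a$. List the two sets as $(a_1,\dots,a_t)$ and $(a_1',\dots,a_t')$, uniformly among the listings in which each common element has the same position in both. The probability of such a pair of lists depends only on $|T\cap T'|$. Its law is therefore unchanged when any $a_r$ is exchanged with $a_r'$. Define

$$\mathbf m_r=\tfrac12(\mathbf y_{a_r}+\mathbf y_{a_r'}),\qquad\mathbf u_r=\tfrac12(\mathbf y_{a_r}-\mathbf y_{a_r'}),\qquad\mathbf m=\sum_r\mathbf m_r .$$

With independent fair signs $\sigma_r$, the pair $(\mathbf g,\mathbf g')$ has the law of $(\mathbf m+\sum_r\sigma_r\mathbf u_r,\ \mathbf m-\sum_r\sigma_r\mathbf u_r)$. Hence $\mathbf g\mathbf g^\top-\mathbf g'\mathbf g'^\top$ has the law of

$$\sum_{r=1}^t2\sigma_r\big(\mathbf m\mathbf u_r^\top+\mathbf u_r\mathbf m^\top\big). \tag{5}$$

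Put $\mu=\sum_r|\mathbf m_r|^2$ and $\omega=\sum_r|\mathbf u_r|^2$. The quantity $|\mathbf m_r|^2+2|\mathbf u_r|^2$ equals $|\mathbf y_{a_r}|^2$ if $a_r=a_r'$, and is at most $|\mathbf y_{a_r}|^2+|\mathbf y_{a_r'}|^2$ otherwise. No index occurs at two different positions, so (1) gives $\mu+2\omega\le n$. The squared norms of the terms of (5) thus add up to at most

$$16|\mathbf m|^2\omega\le16t\mu\omega\le2t(\mu+2\omega)^2\le2tn^2 .$$

Now $M-M'$ is distributed as a sum of $b$ independent copies of (5). Condition on all the lists, apply Lemma 1 with $v=2btn^2$, and average to obtain (2). $\square$

## 5. CONCLUSIONS

The KLSH error bound of Xia et al. follows from two short martingale calculations when the selection vectors carry independent random signs. The same proof gives a bound that does not depend on the spectrum of the kernel matrix. For 0/1 vectors the published statement holds when $t=1$ and can fail for every $t\ge2$, but it holds with the same constants after the bias (4) is subtracted. Like the original, these results concern the projections before rounding and an uncentered kernel matrix. Extending the argument to the binary keys and to the centered algorithm of [11] is a natural next step.
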